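# Global Convergence of the (1+1) Evolution Strategy: All Limit Points and the Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasmachers showed that the (1+1) evolution strategy has at least one limit point that is critical in a generalized sense. His theorem requires a bounded sub-level set, the absence of plateaus, and success probabilities that exceed the target rate $\tau$ by a margin. We prove that *every* limit point is critical and that no margin is needed. Without plateaus, no boundedness assumption is needed either. For bounded runs the objective may be any measurable function, and the only exceptions are runs that reach the essential infimum in finite time. The results permit covariance adaptation within a compact set of matrices. Two constructions show that they are sharp. First, $\tau$ cannot be replaced by any smaller number. Second, on plateau-free problems in dimension at least two, the possible limit sets of bounded runs are exactly the non-empty compact connected sets. In particular, the iterates can almost surely fail to converge on a smooth function whose only critical points are global minimizers.

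## 1 Introduction

A global convergence theorem can make three claims of increasing strength: some limit point is critical, all limit points are critical, or the iterates converge to a critical point. The first is known for the (1+1) evolution strategy (ES) on a large class of measurable functions. Here we prove the second and determine how much of the third is true.

The method minimizes a Borel measurable function $f:\mathbb R^d\to\mathbb R$ as follows.

**Algorithm 1: (1+1)-ES.** The input is $m_0\in\mathbb R^d$ and $\sigma_0>0$. The parameters are $c_-<0<c_+$ and a compact set $\mathcal A$ of invertible matrices. For $t=0,1,2,\dots$:

1. Choose $A_t\in\mathcal A$ as a measurable function of the past.
2. Draw $z_t\sim\mathcal N(0,I)$ and set $x_t=m_t+\sigma_tA_tz_t$.
3. If $f(x_t)\le f(m_t)$, set $(m_{t+1},\sigma_{t+1})=(x_t,e^{c_+}\sigma_t)$. This is a *success*.
4. Otherwise set $(m_{t+1},\sigma_{t+1})=(m_t,e^{c_-}\sigma_t)$.

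The standard algorithm (Rechenberg, 1973; Kern et al., 2004) has $\mathcal A=\{I\}$. General $\mathcal A$ covers every covariance update that keeps the determinant fixed and the condition number bounded. We write $\eta=c_+-c_-$ and assume that the *target success rate* $\tau=-c_-/\eta$ is below $1/2$. The usual value is $1/5$.

Our starting point is Theorem 2 of Glasmachers (2020), which concerns $\mathcal A=\{I\}$. It assumes that $f$ has no *plateaus*, meaning level sets of positive Lebesgue measure, and that $K_0=\overline{\{f\le f(m_0)\}}$ is compact. It further assumes that outside a closed set $K_1\subset K_0$, small steps succeed with probability above some $p>\tau$, locally uniformly. The conclusion is that some limit point lies in $K_1$. That paper lists plateaus, covariance adaptation, runtime bounds and convergence of the whole sequence among its open problems.

Other guarantees need more regularity. Akimoto et al. (2010) exclude convergence to regular points of continuously differentiable functions. Akimoto et al. (2022) prove linear convergence on a class of unimodal problems, allowing covariance matrices of bounded condition number. Glasmachers (2021) shows that quadratic saddle points are overcome.

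The closest recent result is due to He (2026). For functions that are bounded below and have a Lipschitz gradient, he proves $\liminf_t\|\nabla f(m_t)\|=0$ almost surely, together with a complexity bound. He needs no assumption on level sets, and his result is informative also for runs without limit points. On general smooth problems, however, it controls only a subsequence, and it does not apply to non-smooth objectives.

Several of our arguments have relatives in derivative-free optimization with a sufficient decrease test. Bandeira et al. (2014) and Gratton et al. (2015) use submartingales to control the step size, including at the borderline probability. Chen et al. (2018) obtain summable step sizes from a potential that combines step size and objective value. Huang and Zhang (2026) show that probabilistic direct search can fail when its polling is too weak. The ES has no sufficient decrease test, and in our counterexample the low success rate is caused by the objective.

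We make three contributions.

1. We show that all limit points lie in $K_1$, already for $p=\tau$. Either one of the assumptions on boundedness and on plateaus can be dropped (Theorem 2).
2. We show that the threshold $\tau$ is exact (Theorem 3).
3. We characterize the limit sets of bounded runs on plateau-free problems (Corollary 1 and Theorem 4).

Section 2 shows that finite progress forces the step size to decay. Section 3 shows that the step size recovers near an improvable point before the algorithm has moved away. Section 4 combines these facts and states the negative results. Section 5 contains examples and the two constructions. The lemmas are proved in the appendix.

## 2 Optimization Progress and Summable Step Sizes

Let $\Lambda$ denote Lebesgue measure. We write
$$f_*=\operatorname{ess\,inf}f,\qquad f_\infty=\lim_t f(m_t),\qquad \hat f(m)=\Lambda(\{f\le f(m)\}).$$
The symbols $P_t$ and $E_t$ denote conditioning on the history before $z_t$ is drawn, and $p_t$ is the conditional probability of a success. Constants $C$ may change from line to line. Since $\mathcal A$ is compact, the conditional density $g_t$ of $x_t$ satisfies
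$$C^{-1}\sigma_t^{-d}e^{-C\|x-m_t\|^2/\sigma_t^2}\le g_t(x)\le C\sigma_t^{-d}e^{-\|x-m_t\|^2/(C\sigma_t^2)}.\tag{1}$$

We use two standard facts. By *Lévy's zero-one law*, $P_t(D)\to\mathbf 1_D$ almost surely for every event $D$ determined by the run. By the *conditional Borel–Cantelli lemma*, adapted events almost surely occur only finitely often if their one-step conditional probabilities have a finite sum.

The first lemma is the progress bound of Glasmachers (2020, Corollary 1), stated for sub-probability measures.

**Lemma 1.** *Let $f$ have no plateaus, let $\nu\ll\Lambda$ be a finite measure, and put $u(m)=\nu(\{f\le f(m)\})$. Let $P$ be a measure with $P\le\nu/v$ for some $v>0$, and let $q=P(\{f\le f(m)\})$. Then*
$$\int_{\{f\le f(m)\}}\big(u(m)-u(x)\big)\,dP(x)\ge vq^2/2 .$$

A quantity that shrinks after failures can only be sustained by successes, and successes reduce $u$. The next lemma makes this precise.

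**Lemma 2.** *Let $f,\nu,u$ be as in Lemma 1. Let $\zeta$ be the first time at which $m_t$ lies outside a Borel set $Y$. Let $V(m,\sigma)>0$ be measurable and put $V_t=V(m_t,\sigma_t)$. Suppose that there are $C,\kappa>0$ such that for $t<\zeta$:*

1. *the conditional law of $x_t$, restricted to $Y$, is at most $C\nu/V_t$;*
2. *$E_t[V(x_t,e^{c_+}\sigma_t)^2]\le C^2V_t^2$;*
3. *$V(m_t,e^{c_-}\sigma_t)\le(1-2\kappa)V_t+C\,P_t(\zeta=t+1)$.*

*Then $E\sum_{t<\zeta}V_t\le C'\big(V_0+u(m_0)+\Pr(\zeta<\infty)\big)$, where $C'$ depends only on $C$ and $\kappa$.*

**Theorem 1.** *Let $f$ have no plateaus.*

*(a) If $\hat f(m_0)<\infty$, then $E\sum_t\sigma_t^d\le C\big(\sigma_0^d+\hat f(m_0)\big)$, where $C$ depends only on $d$, $c_\pm$ and $\mathcal A$.*

*(b) Almost surely, if $(m_t)$ is bounded, then $\sum_t\|m_{t+1}-m_t\|^d<\infty$.*

*(c) Almost surely, if $f_\infty>f_*$, then $\sum_{t:\|m_t\|\le R}\sigma_t^d<\infty$ for every $R$.*

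**Proof.** If $\Lambda(Y)<\infty$, then Lemma 2 applies with $V=\sigma^d$ and $\nu=\Lambda|_Y$. The choice $Y=\{f\le f(m_0)\}$ gives (a). Letting $Y$ range over the balls of integer radius gives (b), because $E_t\|m_{t+1}-m_t\|^d\le C\sigma_t^d$.

For (c) we use a finite reference measure of full support, a possibility mentioned by Glasmachers (2020). Fix a rational $y>f_*$ and a bounded set $H\subset\{f\le y\}$ of positive measure. Put $Y=\{f>y\}$. It suffices to prove the claim on the event $\zeta=\infty$. Before time $\zeta$, an offspring in $H$ is accepted, so $P_t(x_t\in H)\le P_t(\zeta=t+1)$. Define
$$\rho=1+\|m\|+\sigma,\qquad V(m,\sigma)=\sigma^d\rho^{-2d},\qquad d\nu=(1+\|x\|)^{-2d}dx .$$
With $w=\|x-m\|/\sigma$ we have
$$1+\|x\|\le\rho\,(1+w),\qquad \rho\le(1+\|x\|+\sigma)(1+w).$$
The first inequality and (1) give condition 1 of Lemma 2. The second gives $V(x,e^{c_+}\sigma)\le e^{dc_+}(1+w)^{2d}V(m,\sigma)$, and hence condition 2.

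For condition 3, choose $\varepsilon_0,\kappa>0$ with $e^{dc_-}(1-\varepsilon_0)^{-2d}\le1-2\kappa$ and $\varepsilon_0<1$. If $\sigma\le\varepsilon_0\rho$, then $V(m,e^{c_-}\sigma)\le(1-2\kappa)V(m,\sigma)$. Otherwise $w$ is uniformly bounded on $H$, and (1) gives
$$V(m,e^{c_-}\sigma)\le(e^{c_-}\sigma)^{-d}\le C\,P_t(x_t\in H).$$
Thus Lemma 2 applies. Since also $E\sum_{t<\zeta}P_t(x_t\in H)\le1$, we obtain
$$\sum_{t<\zeta}\big(V_t+P_t(x_t\in H)\big)<\infty\quad\text{almost surely.}\tag{2}$$

It remains to exclude returns to a fixed ball with ever larger step sizes. We claim that for $\sigma_t\ge1$,
$$P_t(\|x_t\|\le R)\le C\big(V_t+P_t(x_t\in H)\big).\tag{3}$$
If $\sigma_t^2\ge1+\|m_t\|$, then $\|\nabla\log g_t(x)\|\le C\|x-m_t\|/\sigma_t^2$ is uniformly bounded on a fixed ball containing $H$ and $\{\|x\|\le R\}$. The left side of (3) is then at most $C\,P_t(x_t\in H)$. If $1\le\sigma_t^2<1+\|m_t\|$, then by (1) it is at most $Ce^{-\|m_t\|/C}$, while $V_t\ge(2+2\|m_t\|)^{-2d}$. This proves (3).

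By (2) and (3), on $\zeta=\infty$ only finitely many iterations have both $\sigma_t\ge1$ and $\|x_t\|\le R$. If the last success before time $t$ occurred at time $j$, then $m_t=x_j$ and $\sigma_t\le e^{c_+}\sigma_j$. If there was none, then $\sigma_t\le\sigma_0$. Hence $\sigma_t$ is bounded along the times with $\|m_t\|\le R$. Along these times $\sigma_t^d/V_t$ is bounded, and (2) gives (c). ∎

## 3 Success-based Step Size Control

The success probability is
$$p_f(m,\sigma,A)=\Pr\big(f(m+\sigma Az)\le f(m)\big),\qquad z\sim\mathcal N(0,I).$$
We use a local form of Glasmachers' notion of improvability.

**Definition 1.** *A point $x$ is* locally $p$-improvable *with radius $r>0$ if $p_f(m,\sigma,A)\ge p$ whenever $\|m-x\|<r$, $f(m)\le f(m_0)$, $0<\sigma<r$ and $A\in\mathcal A$. The set of points that are not locally $p$-improvable with any radius is denoted by $N_p$.*

The closed set $N_\tau$ plays the role of the critical set. Glasmachers assumes that for some $p>\tau$, the success probability exceeds $p$ for all $m\in K_0\setminus K_1$ and $\sigma<\tilde\xi(m)$, where $\tilde\xi$ is positive and lower semi-continuous. Such a function is locally bounded away from zero, and points outside $K_0$ satisfy Definition 1 vacuously. His assumption therefore implies $N_\tau\subset K_1$.

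**Lemma 3.** *If $f$ is continuously differentiable near $x$ and $\nabla f(x)\ne0$, then $x$ is locally $p$-improvable for every $p<1/2$.*

The next lemma allows us to pass from one limit point to all of them. At success probability $\tau$ the logarithm of the step size has no drift, but the step size itself grows geometrically in expectation. The expected distance traveled while $\sigma$ climbs to a level $b$ is therefore $O(b)$, however small $\sigma$ was at the start.

**Lemma 4.** *Let $x$ be locally $\tau$-improvable with radius $r$. There is $b>0$ such that almost surely, if $\|m_t-x\|<r/2$ for infinitely many $t$, then infinitely many $t$ satisfy both $\|m_t-x\|<r$ and $\sigma_t\ge b$.*

Below the threshold we have the opposite behavior.

**Lemma 5.** *For $p'<\tau$ there are $\theta,C>0$ with the following property. If $\zeta\ge t$ is a stopping time and $p_j\le p'$ for $t\le j<\zeta$, then for all $r>0$,*
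$$P_t\Big(\sum_{t\le j\le\zeta}\sigma_j(1+\|z_j\|)\ge r\Big)\le C(\sigma_t/r)^\theta .$$

## 4 Global Convergence

Let $\mathcal L$ be the set of limit points of $(m_t)$. The following theorem is our main result.

**Theorem 2.** *Let $f$ be measurable and let the initial state be arbitrary.*

*(a) If $f$ has no plateaus, then $\mathcal L\subset N_\tau$ almost surely.*

*(b) For every $f$, almost surely, if $(m_t)$ is bounded, then $\mathcal L\subset N_\tau$ or $f(m_t)\le f_*$ for all large $t$.*

**Proof.** Cover the complement of $N_\tau$ by countably many open balls $B(x,r/2)$, where $x$ is locally $\tau$-improvable with radius $r$. Fix one ball and consider the event that it is visited infinitely often. By Lemma 4, almost surely on this event,
$$\|m_t-x\|<r\ \text{ and }\ \sigma_t\ge b\qquad\text{for infinitely many }t.\tag{4}$$

At these times $p_f(m_t,r/2,A)\ge\tau$ for any fixed $A\in\mathcal A$. The corresponding Gaussians have uniformly bounded densities, and mass at most $\tau/2$ outside some fixed ball $B'$. Hence $\Lambda(B'\cap\{f\le f(m_t)\})$ is bounded away from zero. These sets decrease with $t$, so
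$$\Lambda(\{f\le f_\infty\})>0.\tag{5}$$

If $f$ has no plateaus, then (5) implies $f_\infty>f_*$, and (4) contradicts Theorem 1(c). This proves (a).

For (b), suppose that the run is bounded and that $f(m_t)>f_*$ for all $t$. By (5) there are $y\in\mathbb Q\cup\{f_*\}$ and $R\in\mathbb N$ such that $\Lambda(\{f\le y\})>0$ and the run never leaves
$$Y=\{m: f(m)>y,\ \|m\|\le R\}.$$
There are countably many such pairs, so we may fix $y$ and $R$. Let $D$ be the event that the run leaves $Y$. We show that $P_t(D)$ is bounded away from zero whenever $m_t\in Y$ and $\sigma_t\ge b$.

By (1), $P_t(x_t\in Y)\le C\sigma_t^{-d}$. Choose $b'\ge e^\eta b$ so large that
$$C\sum_{j\ge0}(b'e^{-jc_-})^{-d}\le1/2 .$$
The step size decreases geometrically until the next success. Hence the probability that this success occurs at a step size above $b'$ and lands in $Y$ is at most $1/2$. In all other cases the run leaves $Y$ or reaches a state in $Y\times[b,b']$. From such a state it samples a point of $\{f\le y\}$ with probability bounded away from zero, by (1). That point is accepted, so $D$ occurs.

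By (4) and Lévy's zero-one law, $D$ occurs almost surely on the event under consideration. This is a contradiction. ∎

Under the assumptions of Glasmachers' theorem, part (a) gives $\operatorname{dist}(m_t,K_1)\to0$ almost surely. We can say more about the limit set.

**Corollary 1.** *Let $f$ have no plateaus. Almost surely, the limit set of a bounded run is a non-empty compact connected subset of $N_\tau$. A bounded run converges if $N_\tau$ is totally disconnected, and also if $d=1$.*

**Proof.** By Theorem 1(b) the steps tend to zero. A bounded sequence with this property has a connected limit set (Ostrowski's theorem). For $d=1$ the step lengths are summable. ∎

**Corollary 2.** *Let $f$ be continuously differentiable. Almost surely, every limit point of a bounded run is a critical point. If $f$ has no plateaus, then the same holds for unbounded runs.*

**Proof.** By Lemma 3, all points of $N_\tau$ are critical. If $f(m_t)\le f_*$ for some $t$, then all limit points are global minimizers. ∎

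With a margin $p>\tau$ we also obtain a runtime bound.

**Corollary 3.** *Let $f$ have no plateaus and let $\hat f(m_0)<\infty$. Suppose that $p_f(m,\sigma,A)\ge p>\tau$ for all $m$ in a Borel set $K$, all $\sigma<b$ and all $A\in\mathcal A$. Then the first time $\zeta$ with $m_\zeta\notin K$ satisfies*
$$E\zeta\le\frac1{p-\tau}\left(\frac{\log^+(b/\sigma_0)}{\eta}+C\,\frac{\sigma_0^d+\hat f(m_0)}{b^d}\right),$$
*where $C$ depends only on $d$, $c_\pm$ and $\mathcal A$.*

**Proof.** Put $W_t=\eta^{-1}\log^+(b/\sigma_t)$. For $t<\zeta$, its drift is at most $-(p-\tau)$ if $\sigma_t\le be^{-c_+}$, and at most $\tau$ otherwise. Summation gives
$$(p-\tau)E\zeta\le W_0+E\,\#\{t:\sigma_t>be^{-c_+}\}.$$
Theorem 1(a) bounds the last term. ∎

We turn to the limits of these results. Success probabilities below $\tau$ need not cause failure, as quadratic saddle points show. The algorithm does not stay at the worst points, so one might hope for a universal threshold below $\tau$. There is none.

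**Theorem 3.** *Let $\mathcal A=\{I\}$, $0<p<\tau$ and $\omega\in(0,1)$.*

*(a) For every $d\ge1$ there are a measurable $f$ and an initial state such that $N_p=\emptyset$, and with probability at least $1-\omega$ the run converges with $f_\infty>f_*$.*

*(b) Let $d\ge2$ and $\tau<1/4$, which includes the one-fifth rule. There are a function $f$ without plateaus and an initial state such that $K_0$ is compact and $N_p$ contains only global minimizers, but with probability at least $1-\omega$ the run converges to a point that is not a global minimizer.*

Corollary 1 also has an exact converse.

**Theorem 4.** *Let $\mathcal A=\{I\}$ and $d\ge2$, and let $\Gamma\subset\mathbb R^d$ be non-empty, compact and connected. There is a measurable $f$, with bounded sub-level sets and without plateaus, such that $\mathcal L=\Gamma$ almost surely for every initial state with $m_0\notin\Gamma$.*

*If $\Gamma$ is convex with empty interior, then $f$ can be chosen of class $C^\infty$, with $\Gamma$ as its set of global minimizers and with no other critical point.*

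## 5 Case Studies

### 5.1 Staircases, Ridges and Cantor Sets

Let $g$ be continuously differentiable and coercive, and suppose that no integer is a critical value. Consider $f=\lfloor g\rfloor$. Near a point with $g(x)\notin\mathbb Z$ the function $f$ is constant. At all other points Lemma 3 applies to $g$, and a success for $g$ is a success for $f$. Thus $N_\tau=\emptyset$. By Theorem 2(b), the algorithm almost surely reaches the global minimum of $f$ in finite time, even if $g$ is multimodal.

Next consider the linear ridge $f(x)=x_1+a|x_2|$ with $a>0$ and $\mathcal A=\{I\}$. The success region at $m$ contains $m+\{f\le0\}$, so the success probability is always at least $\cot^{-1}(a)/\pi$. If this number is at least $\tau$, then Theorem 2(a) gives $\|m_t\|\to\infty$ almost surely. This includes the case of equality and requires no truncation of the objective.

Finally, let $f$ be continuously differentiable and coercive, with a totally disconnected critical set of measure zero. Then $f$ has no plateaus, and the whole sequence converges by Corollary 1. This applies in particular when the minimizers form a Cantor set, a case left open by Glasmachers (2020).

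### 5.2 Nested Combs: Proof of Theorem 3

We confine the last coordinate of the search point to a set $T$ that looks like a comb at infinitely many scales. Steps that are long compared to the teeth succeed too rarely, so the step size shrinks. Once it resolves the teeth, the algorithm enters a finer comb hidden inside one of them.

**The set.** Put $\alpha=1$ for part (a) and $\alpha=1/2$ for part (b). In both cases $\tau<\alpha/2$. Fix $q$ and $p'$ with
$$p<\alpha q<p'<\tau,$$
so that $q<1/2$. Let $\varepsilon\in(0,1/2)$, and let $n_0,n_1,\dots$ be odd positive integers, to be chosen below.

The *tooth* of level 0 is $[0,1]$, of length $\ell_0=1$. The *core* of a tooth of level $k$ is the concentric open interval of length $\varepsilon\ell_k$. The two remaining closed intervals are its *flanks*. Divide the core into $n_k$ *cells* of length $h_k=\varepsilon\ell_k/n_k$. In each cell, the concentric closed interval of length $\ell_{k+1}=qh_k$ is a tooth of level $k+1$.

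Starting from $[0,1]$, replace each core by the teeth inside it, level by level. Let $T$ be the compact set that remains. It contains all flanks and the point $1/2$. It fills the fraction
$$\bar q=q(1-\varepsilon)/(1-\varepsilon q)\le q$$
of every cell, independently of the $n_k$. Write $\gamma_{s,\sigma}=\mathcal N(s,\sigma^2)$.

**Lemma 6.** *For $s\in T$ and $\sigma<\sqrt\varepsilon$ we have $\gamma_{s,\sigma}(T)\ge q-32\sqrt\varepsilon$.*

Fix $\varepsilon$ so that $\alpha(q-32\sqrt\varepsilon)>p$.

**The objectives.** Write points as $(y,s)\in\mathbb R^{d-1}\times\mathbb R$. For part (a), let $f=1$ if $s\in T$, let $f=0$ if $s\ge2$, and let $f=2$ otherwise. Start at $m_0=(0,1/2)$. Lemma 6 gives $N_p=\emptyset$.

For part (b), put $\Delta=\{y:y_1=0,\ \|y\|\le1\}$ and
$$f(y,s)=\begin{cases}\operatorname{dist}(y,\Delta)&\text{if }s\in T,\\ 2+\|(y,s)\|&\text{otherwise.}\end{cases}$$
Start at $m_0=(e_1,1/2)$. There are no plateaus, and $K_0$ is compact. On $K_0$, the success probability is the product of $\gamma_{s,\sigma}(T)$ and the success probability of $\operatorname{dist}(\cdot,\Delta)$. The latter function is continuously differentiable with non-zero gradient outside $\Delta$. By Lemmas 3 and 6, $N_p$ is contained in the set $\Delta\times T$ of global minimizers.

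Within distance $1/2$ of $m_0$, an offspring is accepted exactly if its last coordinate lies in $T$ and, in part (b), the first coordinate of $z_t$ is non-positive. We consider the process that follows this rule everywhere, and we call $\sigma_t(1+\|z_t\|)$ the *cost* of iteration $t$. It suffices to show that the total cost is below $1/2$ with probability at least $1-\omega$. On that event the process coincides with the ES and converges within distance $1/2$ of $m_0$.

**Averaging.** For $\rho:\mathbb R\to[0,1]$, the *$\rho$-chain* has states $(s,\sigma)$. It proposes $s'\sim\gamma_{s,\sigma}$, accepts with probability $\alpha\rho(s')$, and updates $\sigma$ as in Algorithm 1. The last coordinate and the step size of our process form the $\mathbf 1_T$-chain.

Suppose that $\rho$ and $\rho'$ have equal integrals over each interval $Q$ of a partition of $\mathbb R$ with mesh at most $h$. The Gaussian density has total variation less than $1/\sigma$, so
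$$\sum_Q\Big|\int_Q\rho\,d\gamma_{s,\sigma}-\int_Q\rho'\,d\gamma_{s',\sigma}\Big|\le\frac{h+|s-s'|}{\sigma}.\tag{6}$$
Choose $L\ge1$ with $\alpha q+L^{-1}+L^{-2}\le p'$. By (6) and Chebyshev's inequality:

(∗) The success probability is at most $p'$ if $s$ lies in a core of level $k$, at distance at least $L\sigma$ from its boundary, and $\sigma\ge Lh_k$.

Let $\bar\rho$ be the 1-periodic function obtained from a cell of unit length by assigning the value $0$ outside its tooth, $1$ on the flanks of that tooth, and $\bar q$ on its core. Call a state *$\delta$-deep* in a core if $s$ lies in that core, at distance more than $\sigma/\delta$ from its boundary.

**Lemma 7.** *For every $\delta>0$, the $\bar\rho$-chain started in a tooth almost surely reaches a $\delta$-deep state.*

The following compactness statement makes the waiting time uniform.

**Lemma 8.** *Consider a chain generated from an initial state and random inputs. Suppose that at each initial state, almost surely, every later state is a continuous function of the initial state when the inputs are held fixed. Suppose that from each state of a compact set $Z$, the chain almost surely visits a given open set at some time $t\ge k$. Then the probability of such a visit by time $M$ tends to one as $M\to\infty$, uniformly on $Z$.*

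It applies to the $\bar\rho$-chain, because almost surely no proposal hits a discontinuity of $\bar\rho$.

**Parameters.** Put $\omega_k=2^{-k-3}\omega$. With the constants of Lemma 5, choose $\delta_k\in(0,1]$ such that $C(4L\delta_k)^\theta\le\omega_k$. By Lemmas 7 and 8 and periodicity, there is $M_k\ge1$ with the following property: started in a tooth with $\sigma\in[e^{c_-}L,L]$, the $\bar\rho$-chain becomes $(\delta_{k+1}/2)$-deep within $M_k$ steps with probability at least $1-\omega_k$. These choices do not depend on the integers $n_j$.

Set
$$\sigma_0=\underline\sigma_0=\delta_0\varepsilon/4,\qquad \underline\sigma_{k+1}=e^{(M_k+1)c_-}Lh_k .$$
Since $h_0=\varepsilon/n_0$ and $h_{k+1}/h_k=\varepsilon q/n_{k+1}$, the ratio $h_k/\underline\sigma_k$ can be made arbitrarily small by the choice of $n_k$ alone. Choose these integers so that for all $k\ge0$,
$$4(1+\sqrt d)M_ke^{M_kc_+}Lh_k\le\omega_k\underline\sigma_k,\qquad 2M_kh_{k+1}\le\omega_k\underline\sigma_{k+1}.\tag{7}$$
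In particular $Lh_k<\underline\sigma_k$.

**Passing from one level to the next.** Stage $k$ starts in a state that is $\delta_k$-deep in a core $I$ of level $k$ and has $\sigma\ge\underline\sigma_k$. The initial state qualifies for $k=0$. Let $D$ be the distance from $s$ to $\partial I$ at the start of the stage. Then $\underline\sigma_k\le D\le\varepsilon\ell_k/2$.

The first phase lasts until $\sigma\le Lh_k$, or until the distance from $s$ to $\mathbb R\setminus I$ drops below $L\sigma$. By (∗) and Lemma 5, with probability at least $1-\omega_k$ its cost and its final step size are both below $D/(4L)$. In that case the phase is finite, because each of its iterations costs more than $Lh_k$. It ends at distance at least $3D/4>L\sigma$ from $\mathbb R\setminus I$, and hence with $\sigma/h_k\in[e^{c_-}L,L]$.

The second phase lasts until the state is $\delta_{k+1}$-deep in a core of level $k+1$, but for at most $M_k$ steps. Throughout this phase,
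$$\underline\sigma_{k+1}\le\sigma\le e^{M_kc_+}Lh_k .$$
By (7) and Markov's inequality, its cost is below $D/4$ with probability at least $1-\omega_k$. In that case no proposal leaves $I$.

Let $\rho'$ be the copy of $\bar\rho$ with period $h_k$ that is aligned with the cells of $I$. Let $\rho$ equal $\mathbf 1_T$ on $I$ and $\rho'$ elsewhere. Our process agrees with the $\rho$-chain until a proposal leaves $I$. The functions $\rho$ and $\rho'$ differ only in cores of level $k+1$, and they have equal integrals over each cell of those cores. Thus (6) applies with $h=h_{k+1}$.

We can therefore couple the two chains so that they make the same acceptance decisions and stay within distance $h_{k+1}$ of each other. By (6) and (7), the coupling fails within $M_k$ steps with probability at most $\omega_k$. The $\rho'$-chain becomes $(\delta_{k+1}/2)$-deep within that time with probability at least $1-\omega_k$. Since $h_{k+1}\le\sigma$, the coupled state is then $\delta_{k+1}$-deep.

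Altogether, with probability at least $1-4\omega_k$, stage $k$ leads to stage $k+1$ at cost at most $D/2\le\varepsilon\ell_k/4$. By the strong Markov property, all stages succeed with probability at least $1-\omega$. The total cost is then at most $\sum_k\varepsilon\ell_k/4<1/2$. ∎

### 5.3 A Moving Optimum: Proof of Theorem 4

Smooth functions with non-convergent gradient trajectories are well known; see Absil et al. (2005). We do not track a trajectory. We wait until the algorithm is close to the optimum, and then move the optimum through a set too small to have been sampled. The scheme is in the spirit of the successive conjugations of Anosov and Katok (1970).

Let $(w_k)_{k\ge1}$ be a sequence in $\Gamma$ that has every point of $\Gamma$ as a limit point. Put
$$f_1(x)=\|x-w_1\|^2,\qquad f_{k+1}=f_k\circ\phi_k .$$
Here $\phi_k$ is a smooth diffeomorphism with $\phi_k(w_{k+1})=w_k$ that equals the identity outside a compact subset of an open set $U_k$. Each $f_k$ is then smooth and coercive, has no plateaus, and has $w_k$ as its only critical point.

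Given $f_k$, we choose $U_k$ as follows. By Corollary 2, runs on $f_k$ converge to $w_k$ almost surely. Let $Z_k$ be the compact set of initial states with $\operatorname{dist}(m_0,\Gamma)\in[1/k,k]$ and $\sigma_0\in[1/k,k]$. Ties have probability zero, so Lemma 8 applies. It gives $M_k$ such that from every state in $Z_k$, with probability at least $1-2^{-k}$,
$$\|m_t-w_k\|<1/k\quad\text{for some }t\in[k,M_k].\tag{8}$$
Up to time $M_k$ the step sizes are uniformly bounded below. Hence there is $v_k>0$ such that any given set of measure at most $v_k$ is sampled by then with probability at most $2^{-k}$.

The open $1/k$-neighborhood of $\Gamma$ is connected, so it contains a polygonal path from $w_k$ to $w_{k+1}$. Since $d\ge2$, it also contains a connected open neighborhood $U_k$ of that path with
$$\Lambda(U_k)\le2^{-k}\min_{j\le k}v_j .$$
Compactly supported diffeomorphisms act transitively on a connected open set, so $\phi_k$ exists.

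The set $\limsup_kU_k$ is a null subset of $\Gamma$. Define $f=0$ on it and $f=\lim_kf_k$ elsewhere. Then $f=f_k$ outside $\bigcup_{j\ge k}U_j$. This union has measure at most $v_k$ and lies in the open $1/k$-neighborhood of $\Gamma$. Consequently $f$ has bounded sub-level sets and no plateaus, and outside $\Gamma$ it is smooth without critical points. Lemma 3 and Theorem 2 give $\mathcal L\subset\Gamma$.

Every initial state with $m_0\notin\Gamma$ lies in $Z_k$ for all large $k$. When driven by the same random inputs, the runs on $f$ and $f_k$ agree up to time $M_k$ with probability at least $1-2^{-k}$. By the Borel–Cantelli lemma, the run on $f$ almost surely satisfies (8) for all large $k$. Thus $\Gamma\subset\mathcal L$.

Now let $\Gamma$ be convex with empty interior, so that $\Lambda(\Gamma)=0$. We can then take the $U_k$ to be decreasing convex neighborhoods of all of $\Gamma$. We require in addition that $f_k<1/k$ on $U_k$ for $k\ge2$.

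To achieve this, let $\chi$ be a smooth cutoff function, compactly supported in $U_k$ and equal to one near $\Gamma$. The flow of $\chi(x)(w_{k+1}-x)$ fixes $w_{k+1}$ and, after a long time, maps $\Gamma$ into an arbitrarily small ball around it. The time-one flow of $\chi(x)(w_k-w_{k+1})$ translates this ball to $w_k$. Let $\phi_k$ be the composition of the two maps. If the ball is small enough, then $f_{k+1}<1/(k+1)$ on $\Gamma$, and hence on a sufficiently small $U_{k+1}$.

All $\phi_j$ with $j\ge k$ preserve $U_k$, so $f\le1/k$ on $U_k$ for $k\ge2$. Hence $f$ is continuous, vanishes on $\Gamma$, and is positive elsewhere. Let $\psi_n$ be smooth and unbounded, equal to zero on $(-\infty,1/n]$, and with positive derivative on $(1/n,\infty)$. Each $\psi_n\circ f$ is smooth. If $a_n>0$ decreases quickly enough, then the series for $\psi=\sum_na_n\psi_n$ and for $\psi\circ f$ converge locally uniformly with all derivatives. The smooth function $\psi\circ f$ has the required properties. It ranks points exactly as $f$ does, and therefore produces the same runs. ∎

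## 6 Conclusions and Future Work

We have shown that the (1+1)-ES does not accumulate at a point near which small steps succeed at least at the target rate. No smaller rate gives this guarantee. On plateau-free problems the limit set of a bounded run is connected, and for $d\ge2$ there is no further restriction on its shape. Convergence of the whole sequence can thus fail even for a smooth function whose minimizers form a line segment.

The following questions are not settled here.

- Theorem 2 does not cover unbounded runs on functions with plateaus.
- For $1/4\le\tau<1/2$, our example below the threshold uses a plateau. All our examples below the threshold are discontinuous, so a lower threshold may suffice for classes such as convex functions.
- The matrices $A_t$ must stay in a compact set. Our estimates do not control covariance matrices that degenerate.

## Appendix

**Proof of Lemma 1.** The distribution of $f$ under $\nu$ has no atoms. Hence the image of $\nu$ under $u$ is Lebesgue measure on $[0,\nu(\mathbb R^d)]$. The set $\{u(m)-s\le u\le u(m)\}$ therefore has $P$-measure at most $s/v$. So the successful points with $u(m)-u(x)>s$ have $P$-measure at least $q-s/v$. Integrate over $s\in[0,qv]$. ∎

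**Proof of Lemma 2.** For $t<\zeta$, let $q_t$ be the conditional probability of a success with $x_t\in Y$. Conditions 2 and 3 and the Cauchy–Schwarz inequality give
$$E_t[V_{t+1}\mathbf 1_{t+1<\zeta}]\le(1-2\kappa)V_t+C\,P_t(\zeta=t+1)+C\sqrt{q_t}\,V_t .$$
We have $C\sqrt q\le\kappa+C_1q^2$ with $C_1=C^4/\kappa^3$. Condition 1 and Lemma 1 give $q_t^2V_t\le2C\,E_t[u(m_t)-u(m_{t+1})]$. Therefore
$$\kappa V_t\le V_t-E_t[V_{t+1}\mathbf 1_{t+1<\zeta}]+C\,P_t(\zeta=t+1)+2CC_1\,E_t[u(m_t)-u(m_{t+1})].$$
Multiply by $\mathbf 1_{t<\zeta}$, take expectations and sum over $t$. The $V$-terms on the right telescope, and $u(m_t)$ is non-negative and non-increasing. ∎

**Proof of Lemma 3.** As $(m,\sigma)\to(x,0)$, the quotient $(f(m+\sigma Az)-f(m))/\sigma$ tends to $\nabla f(x)^TAz$, uniformly for $A\in\mathcal A$ and bounded $z$. The limit is a centered Gaussian variable whose variance is bounded away from zero. Hence $p_f(m,\sigma,A)\to1/2$, uniformly in $A$. ∎

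**Proof of Lemma 4.** Let $b\le r$, and suppose that $\|m_t-x\|<r/2$ and $\sigma_t<b$. Let $\zeta$ be the first $j\ge t$ with $\sigma_j\ge b$ or $\|m_j-x\|\ge r$. For $t\le j<\zeta$ we have $p_j\ge\tau$.

Since $\tau c_++(1-\tau)c_-=0$, the process $\log\sigma_{j\wedge\zeta}$ is a submartingale. It is bounded above, so it converges almost surely. Its increments before $\zeta$ are $c_+$ or $c_-$, so $\zeta$ is finite.

By strict convexity, $\kappa=\tau e^{c_+}+(1-\tau)e^{c_-}-1$ is positive. Before $\zeta$ we have $E_j\sigma_{j+1}\ge(1+\kappa)\sigma_j$. The stopped step size is at most $e^{c_+}b$, so summation gives
$$E_t\sum_{t\le j<\zeta}\sigma_j\le e^{c_+}b/\kappa .$$
Hence $E_t\|m_\zeta-m_t\|\le Cb$. Fix $b$ with $Cb\le r/4$. With conditional probability at least $1/2$ we then have $\|m_\zeta-x\|<r$, and therefore $\sigma_\zeta\ge b$.

Let $D_n$ be the event that $\|m_j-x\|<r$ and $\sigma_j\ge b$ for some $j\ge n$. We have shown that $P_t(D_n)\ge1/2$ whenever $t\ge n$ and $\|m_t-x\|<r/2$; the case $\sigma_t\ge b$ is trivial. If there are infinitely many such $t$, then every $D_n$ occurs, by Lévy's zero-one law. ∎

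**Proof of Lemma 5.** Since $p'c_++(1-p')c_-<0$, there is $\theta\in(0,1]$ with $\lambda=p'e^{\theta c_+}+(1-p')e^{\theta c_-}<1$. By induction, $E_t[\sigma_j^\theta\mathbf 1_{j\le\zeta}]\le\lambda^{j-t}\sigma_t^\theta$. The map $a\mapsto a^\theta$ is subadditive, and $z_j$ is independent of the past. Hence the $\theta$-th moment of the sum is at most $\sigma_t^\theta\,E[(1+\|z\|)^\theta]/(1-\lambda)$. Apply Markov's inequality. ∎

**Proof of Lemma 6.** Choose $k\ge1$ with $\sqrt\varepsilon\,\ell_k\le\sigma<\sqrt\varepsilon\,\ell_{k-1}$, and write $\gamma=\gamma_{s,\sigma}$. If $s$ lies in a flank of level less than $k$, then $T$ contains an interval of length $\ell_{k-1}/8$ with endpoint $s$. Chebyshev's inequality gives $\gamma(T)\ge1/2-32\varepsilon$.

Otherwise $s$ lies in a tooth of level $k$, inside the core of a tooth $J$ of level $k-1$. Extend the teeth of level $k$ in $J$ to a set $P\subset\mathbb R$ of period $h=h_{k-1}$. Extend their cores in the same way to a set $P'$. Then $T\supset(P\setminus P')\cap J$.

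Let $\vartheta$ be the $h$-periodization of the density of $\mathcal N(0,\sigma^2)$. This wrapped normal density is even and non-increasing on $[0,h/2]$, as can be read off from the Jacobi triple product. Hence $\int_0^a\vartheta\ge a/h$ for $0\le a\le h/2$. The tooth containing $s$ has length $qh<h/2$. Applying the inequality on both sides of $s$ gives $\gamma(P)\ge q$.

Comparing the sum that defines $\vartheta$ with an integral gives $\vartheta\le1/h+1/\sigma$. Thus
$$\gamma(P')\le\varepsilon\ell_k(1/h+1/\sigma)\le\varepsilon+\sqrt\varepsilon .$$
Finally, $s$ has distance at least $\ell_{k-1}/4$ from $\mathbb R\setminus J$, so $\gamma(\mathbb R\setminus J)\le16\varepsilon$. Together, $\gamma(T)\ge q-18\sqrt\varepsilon$. ∎

**Proof of Lemma 7.** The chain never leaves the teeth. By Lévy's zero-one law, it suffices to bound the probability of reaching a $\delta$-deep state away from zero, uniformly over all states in the teeth.

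Since $\alpha/2>\tau$, there is $b\le\varepsilon q/6$ such that the success probability exceeds $\tau$ on the flanks when $\sigma<b$. The mean of $\bar\rho$ is $\bar q$, and $\alpha\bar q<\tau$. By (6) there is $b'\ge e^\eta b$ such that the success probability is below $\tau$ when $\sigma>b'$. Apply the martingale argument of Lemma 4 to $\log\sigma$ in the first region and to $-\log\sigma$ in the second. It shows that the chain almost surely reaches a state with $\sigma\in[b,b']$, or a state in a core with $\sigma<b$.

In the first case, with probability bounded below, the next proposal is accepted in the middle half of a core. In the second case, with probability bounded below, the chain accepts a step of length between $\sigma$ and $2\sigma$ in the direction of the center of its core. Either way, the new state is $C$-deep for a fixed constant $C$.

At a point of a core with $\sigma\le e^{c_+}b'$, the proposal stays in that core with probability bounded below. It is then rejected with probability at least $1-\bar q$. So any fixed number of consecutive failures has probability bounded below, and sufficiently many of them make the state $\delta$-deep. ∎

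**Proof of Lemma 8.** Let $\pi_M$ be the probability of a visit at some time in $[k,M]$, as a function of the initial state. By the continuity assumption and Fatou's lemma, $\pi_M$ is lower semi-continuous. For every $\omega>0$, the open sets $\{\pi_M>1-\omega\}$ increase with $M$ and cover $Z$. By compactness, one of them contains $Z$. ∎
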